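\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=0.95in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\arctanh}{arctanh}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A short proof of Marwaha's inverse hyperbolic tangent inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive Marwaha's three-variable $\arctanh$ inequality from the convexity of $1/x$,
the AM--GM inequality, and the first two terms of the series for $\arctanh$.
\end{abstract}

This note gives a short proof of the inequality below.

\begin{theorem}[{\cite[Theorem 1]{Mar23}}]
\label{thm:main}
Let $t_1,t_2,t_3\in(-1,1)$ and $\lambda\in[0,1]$, and write $s:=t_1+t_2+t_3+t_1t_2t_3$. Then
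\begin{equation}
\label{eq:main}
s\cdot\arctanh\frac{\lambda s}{1+\lambda(t_1t_2+t_2t_3+t_3t_1)}
\le \lambda s\sum_{i=1}^3\arctanh(t_i)\,.
\end{equation}
\end{theorem}

The only earlier proof we know is Marwaha's, which rests on two lemmas. One locates the
critical points of a function of $\lambda$ through a case analysis of a quadratic
\cite[Lemma 8]{Mar23}. The other treats five cases, according to the zeros and signs of
the $t_i$ \cite[Lemma 10]{Mar23}. We keep this two-step plan, but carry out each step by
one chain of inequalities, with no critical points and no cases.

Before the proof, we recall from \cite{Mar23} how the theorem settles a conjecture of Gu
and Polyanskiy, which arose in their study of the hypergraph stochastic block
model~\cite{GP23}.\footnote{The conjecture appeared in a preliminary version of
\cite{GP23}, and is Lemma 17 of the revised arXiv version. It also allows $\theta_i=1$,
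where the right-hand side is infinite for $\lambda>0$.}
Let $G_\lambda(t_1,t_2,t_3)$ denote the left-hand side of \eqref{eq:main}.

\begin{corollary}[{\cite[Corollary 3]{Mar23}}]
For all $\theta_1,\theta_2,\theta_3\in[0,1)$ and $\lambda\in[0,1]$,
\[
\frac14\sum_{\epsilon_2,\epsilon_3\in\{\pm1\}}
G_\lambda(\theta_1,\epsilon_2\theta_2,\epsilon_3\theta_3)
\le\lambda\sum_{i=1}^3\theta_i\arctanh(\theta_i)\,.
\]
\end{corollary}

\begin{proof}
Average \eqref{eq:main} over the four points
$(\theta_1,\epsilon_2\theta_2,\epsilon_3\theta_3)$. Since $\arctanh$ is odd and the
functions $1,\epsilon_2,\epsilon_3,\epsilon_2\epsilon_3$ are orthonormal, only the terms
$\lambda\theta_i\arctanh(\theta_i)$ survive on the right.
\end{proof}

\section{Proof of the theorem}

Write \eqref{eq:main} as $sF_\lambda\le\lambda sf$, where $F_\lambda$ is the $\arctanh$
on the left and $f:=\sum_i\arctanh(t_i)$. Put $p:=t_1t_2+t_2t_3+t_3t_1$. As in
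\cite{Mar23}, we work with the two positive numbers
\[
c:=\prod_{i=1}^3(1+t_i)=1+p+s\,,\qquad d:=\prod_{i=1}^3(1-t_i)=1+p-s\,.
\]
Using $\arctanh(x)=\frac12\ln\frac{1+x}{1-x}$, we have
\begin{equation}
\label{eq:logs}
s=\frac{c-d}{2}\,,\qquad
f=\frac12\ln\frac cd\,,\qquad
F_\lambda=\frac12\ln\frac{1-\lambda+\lambda c}{1-\lambda+\lambda d}\,.
\end{equation}

\begin{lemma}
\label{lem:convex}
If $s\ge0$, then $F_\lambda\le\lambda\big((1-\lambda)s+\lambda f\big)$.
\end{lemma}

\begin{proof}
Here $0<d\le c$, so \eqref{eq:logs} and the convexity of $1/x$ on $(0,\infty)$ give
\[
F_\lambda=\frac\lambda2\int_d^c\frac{\mathrm{d}x}{1-\lambda+\lambda x}
\le\frac\lambda2\int_d^c\Big(1-\lambda+\frac\lambda x\Big)\,\mathrm{d}x
=\lambda\big((1-\lambda)s+\lambda f\big)\,.\qedhere
\]
\end{proof}

It remains to compare $s$ with $f$. When all three $t_i$ equal some $\tau\ge0$, the
inequality $s\le f$ reads $3\tau+\tau^3\le3\arctanh(\tau)$, and it follows from the series
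$\arctanh(\tau)=\tau+\frac{\tau^3}{3}+\frac{\tau^5}{5}+\cdots$. Taking cube roots of $c$
and $d$ reduces the general comparison to this one.

\begin{lemma}
\label{lem:cubes}
If $s\ge0$, then $s\le f$.
\end{lemma}

\begin{proof}
Let $m$ be the average of $\sqrt[3]{c}$ and $\sqrt[3]{d}$. Since $0<d\le c$, we can write
$\sqrt[3]{c}=m(1+\tau)$ and $\sqrt[3]{d}=m(1-\tau)$ with $\tau\in[0,1)$. By AM--GM,
$2m\le\frac13\sum_i(1+t_i)+\frac13\sum_i(1-t_i)=2$. Hence, by \eqref{eq:logs},
\[
s=m^3(3\tau+\tau^3)\le3\tau+\tau^3\le3\arctanh(\tau)=\frac12\ln\frac cd=f\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Negating every $t_i$ negates $s$, $f$ and $F_\lambda$, and so leaves \eqref{eq:main}
unchanged. We may therefore take $s\ge0$. The two lemmas give
$F_\lambda\le\lambda\big((1-\lambda)s+\lambda f\big)\le\lambda f$, and multiplying by $s$
yields \eqref{eq:main}.
\end{proof}

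\section*{Acknowledgements}

The formulas \eqref{eq:logs}, the reduction to $s\ge0$, and the idea of passing through
$s\le f$ are Marwaha's~\cite{Mar23}. The two estimates have classical sources in the
theory of the logarithmic mean $L(c,d)=\frac{c-d}{\ln c-\ln d}$.
Lemma~\ref{lem:convex} is an instance of the convexity of $1/L$, obtained from its
standard integral representation (see \cite{Car72}). Apart from the AM--GM step, the proof
of Lemma~\ref{lem:cubes} is a standard series argument for Lin's inequality
$L(c,d)\le\big(\frac{\sqrt[3]{c}+\sqrt[3]{d}}{2}\big)^3$~\cite{Lin74}. What this note adds
is the observation that these two facts, joined by the bound
$\sqrt[3]{c}+\sqrt[3]{d}\le2$, already give Theorem~\ref{thm:main}.

\begin{thebibliography}{Mar23}

\bibitem[Car72]{Car72}
B.~C. Carlson.
\newblock The logarithmic mean.
\newblock \emph{American Mathematical Monthly}, 79:615--618, 1972.

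\bibitem[GP23]{GP23}
Yuzhou Gu and Yury Polyanskiy.
\newblock Weak recovery threshold for the hypergraph stochastic block model.
\newblock In \emph{Proceedings of the 36th Conference on Learning Theory},
PMLR 195:885--920, 2023. arXiv:2303.14689.

\bibitem[Lin74]{Lin74}
Tung-Po Lin.
\newblock The power mean and the logarithmic mean.
\newblock \emph{American Mathematical Monthly}, 81:879--883, 1974.

\bibitem[Mar23]{Mar23}
Kunal Marwaha.
\newblock A useful inequality of inverse hyperbolic tangent, 2023.
\newblock arXiv:2305.18348.

\end{thebibliography}
\end{document}
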